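# Reformulating 0-1 Polynomial Programs: The Limits of Convex Polynomials in the Original Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic convex reformulation replaces the objective of a 0-1 quadratic program by a convex function that has the same values at 0-1 points and whose continuous relaxation attains a semidefinite bound. Galli and Letchford raised the question of extending the method to polynomials of higher degree. We study the direct extension, in which the new objective is a single polynomial of degree $D$ in the original $n$ variables, convex on the box.

This extension already fails for cubics. We give explicit instances on which the second Lasserre relaxation is within a factor of three of the optimum, while every reformulation with $D=n^{o(1)}$ has a gap of at least $n^{1/12-o(1)}$ times the range of the objective. For objectives of fixed degree $d\ge 10$, and $2d\le D\le n^{o(1)}$, we show that the worst-case relative gap lies between $n^{1-2^{-\lfloor d/10\rfloor}-o(1)}$ and $O(n^{1-2^{-d}})$. The upper bound comes from a closed formula that is valid for every $d$. The lower bounds use no complexity assumption, and they persist to polynomial depth in a branch-and-bound tree, even if the problem is reformulated at every node.

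**Keywords:** 0-1 polynomial programming, convex reformulation, semidefinite programming, branch-and-bound

## 1 Introduction

Many different polynomials take the same values on the vertices of a cube. The *Quadratic Convex Reformulation* (QCR) method of Billionnet *et al.* [4] exploits this freedom. Given a 0-1 quadratic program, it finds a convex quadratic objective that leaves the cost of every feasible solution unchanged, and whose continuous relaxation is as strong as a semidefinite programming (SDP) relaxation. No variables are added.

Galli & Letchford [10] adapted the method to quadratic constraints, and proposed higher-order polynomials as a topic for further work. There is a natural guess at what such an extension should achieve. The Lasserre hierarchy [15] supplies SDP relaxations in every degree, and one would like to turn their dual solutions into convex polynomials with the same bounds. Failing that, one might hope to get within a constant factor, perhaps by letting the new objective have a much higher degree than the old one.

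We show that neither is possible, and we locate the size of the loss. We consider unconstrained problems, and a *reformulation* means a single polynomial in the original variables that is convex on the box and exact at its vertices. Gaps are measured relative to the difference between the largest and smallest objective values. On this scale, the gap of QCR is bounded by an absolute constant. Our results are the following.

- **Cubic objectives (Theorem 1).** There are explicit instances with values in $[-1,1]$, whose optimum is at most $-1/3$ and whose SDP bound is at least $-1$. Every reformulation of degree $D$ has a bound of at most $1-n^{1/12}/(24D^3)$.
- **Higher degrees (Theorem 2).** For fixed $t$, there are objectives of degree at most $10t$ for which every reformulation of degree $n^{o(1)}$ has relative gap at least $n^{1-2^{-t}-o(1)}$.
- **A new reformulation (Theorem 3).** Every objective of fixed degree $d$ has an explicit reformulation of degree $2d$ with relative gap $O(n^{1-2^{-d}})$. For $d\ge4$, the worst-case gap of the usual diagonal perturbation is $\Theta(n)$.

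Thus, for reformulations of degree between $2d$ and $n^{o(1)}$, the worst-case gap is $n^{1-2^{-\Theta(d)}}$. The lower bounds cover all convex polynomials of the given degree, whether or not they can be found, or their convexity certified, efficiently. To our knowledge, neither a growing lower bound for this class nor a sublinear upper bound for general $d$ was previously known.

Section 2 discusses earlier work. Section 3 develops a method for proving that all reformulations of an instance are weak, and Sections 4 and 5 apply it to cubics and to higher degrees. Section 6 presents the new reformulation, and Section 7 lists some open questions.

## 2 Literature Review

Subsection 2.1 concerns quadratic objectives and Subsection 2.2 concerns higher degrees. Subsection 2.3 records the tools and ideas that we borrow.

### 2.1 The quadratic case

Hammer & Rubin [11] convexified 0-1 quadratic programs by adding a common multiple of the terms $x_i^2-x_i$. The QCR method [4] uses a separate multiplier for each term and reads the best values from an SDP dual. Extensions to constrained problems are still being developed (see, e.g., [10, 13]).

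Nesterov [19] showed that, for unconstrained problems, the error of this SDP bound is at most an absolute constant times the range of the objective. The same guarantee therefore holds for QCR.

### 2.2 Higher degrees

One approach is to reduce the degree to two by adding variables [3]. Elloumi *et al.* [9] do this with product variables, and then compute an optimal convex quadratic objective in the extended space. Theirs is the closest existing extension of QCR. Our results show that the extra variables cannot in general be avoided by using a convex polynomial of moderate degree.

In the original space, one can perturb the diagonal of the Hessian, as in the $\alpha$BB method [1]. More general polynomial underestimators are studied in [8, 16], and decompositions into differences of convex polynomials in [2].

Kurdyka & Spodzieja [14] prove that, if a polynomial is positive on a compact convex set, then it becomes convex there after multiplication by a large enough power of $1+\|x\|^2$. This factor is constant on $\{-1,1\}^n$. Hence every instance has reformulations with arbitrarily small gap, and the real issue is the degree that they need. We also note that convex forms need not be sums of squares [5], so reformulations cannot simply be treated as SDP certificates.

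### 2.3 Tools

We use three classical results. The first two can be found in [7], and the third is Theorem 5.38 of [17].

- *Markov's inequality.* If a univariate polynomial of degree at most $D$ maps $[0,1]$ into an interval of length $\Delta$, then its derivative on $[0,1]$ is at most $D^2\Delta$ in absolute value.
- *Bernstein's growth bound.* If $q$ has degree at most $D$ and $|q|\le\Delta$ on $[-1,1]$, then $|q(z)|\le\Delta\big(|z|+\sqrt{1+|z|^2}\big)^D\le\Delta e^{D|z|}$ for all complex $z$.
- *Weil's bound.* If $p$ is a polynomial of degree three over a field $\mathbb F$ with $m=2^r$ elements, then $\big|\sum_{a\in\mathbb F}(-1)^{\operatorname{tr}p(a)}\big|\le2\sqrt m$, where $\operatorname{tr}$ is the trace to the two-element field.

Lemma 1 below is a form of the block sensitivity argument of Nisan & Szegedy [20]. Lemma 2 is an instance of the principle that bounded independence plus noise fools simple tests [12], which has recently also been used to bound the size of linear and semidefinite formulations [21]. The cubic in Section 4 is assembled from the linearity test of Blum *et al.* [6]. Section 5 uses a generator of small locality, of the kind studied in [18].

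## 3 A Method for Bounding Reformulations

### 3.1 Definitions

We use variables with values $\pm1$. The affine change from 0-1 variables preserves both degree and convexity. The *cube* is $\{-1,1\}^n$ and the *box* is $[-1,1]^n$. A *face* of the box is obtained by fixing some variables, possibly none, to $\pm1$. We identify an objective $f$ with its multilinear representation, and write $f_{\min}$ and $f_{\max}$ for its extreme values on the cube. These are also its extreme values on the box.

**Definition 1** *A degree-$D$ reformulation of $f$ on a face $\Phi$ is a polynomial $g$ of degree at most $D$ that is convex on $\Phi$ and equals $f$ at the vertices of $\Phi$. Its bound is $\min_\Phi g$. If no face is mentioned, $\Phi$ is the whole box.*

Faces correspond to nodes of a branch-and-bound tree. The worst-case relative gap at the root is

$$\Gamma(n,d,D)=\sup_f\ \inf_g\ \frac{f_{\min}-\min_{[-1,1]^n}g}{f_{\max}-f_{\min}},$$

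where $f$ ranges over non-constant objectives of degree at most $d$, and $g$ over their degree-$D$ reformulations.

A random sign vector $X$ is *$k$-wise uniform* if every product of between $1$ and $k$ distinct coordinates has mean zero. For $\delta\in[-1,1]$, we obtain $X^\delta$ by multiplying the coordinates of $X$ by random signs of mean $\delta$. These signs are independent of each other and of everything else.

### 3.2 Two lemmas on bounded polynomials

The first lemma says that a bounded polynomial of low degree cannot respond strongly to each of many disjoint changes.

**Lemma 1** *Let $g$ have degree at most $D$, and let its values on a face $\Phi$ lie in an interval of length $\Delta$. Take $y,z\in\Phi$ and a collection of disjoint blocks of variables. Let $y^{[s]}$ agree with $z$ on block $s$ and with $y$ elsewhere. Then*

$$\sum_s\big(g(y)-g(y^{[s]})\big)\le D^2\Delta .$$

**Proof.** Start from $y$ and replace each block by the corresponding block of $z$, independently with probability $p$. Let $\varphi(p)$ be the expected value of $g$ at the resulting point. Each monomial of $g$ meets at most $D$ blocks, so $\varphi$ is a polynomial of degree at most $D$. The sum in the statement equals $-\varphi'(0)$, and Markov's inequality applies. □

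The second lemma says that such a polynomial can hardly distinguish a noisy $k$-wise uniform vector from a uniform one.

**Lemma 2** *Let $U$ have degree at most $D$, with $|U|\le\Delta$ on the cube, and let $\bar U$ be its average over the cube. If $X$ is $k$-wise uniform and $0\le\delta\le1/D$, then*

$$\big|\mathbb E\,U(X^\delta)-\bar U\big|\le4\Delta(D\delta)^{k+1}.$$

**Proof.** On the cube, write $U=\sum_{|S|\le D}c_S\prod_{i\in S}x_i$. Then

$$q(\delta):=\mathbb E\,U(X^\delta)=\sum_Sc_S\,\delta^{|S|}\,\mathbb E\prod_{i\in S}X_i$$

has degree at most $D$, and $|q|\le\Delta$ on $[-1,1]$. Moreover, $q-\bar U$ vanishes to order at least $k+1$ at zero. On the circle $|z|=1/D$, Bernstein's bound gives $|q(z)-\bar U|\le(e+1)\Delta\le4\Delta$. Now apply the maximum principle to $(q(z)-\bar U)/z^{k+1}$. □

### 3.3 Selectors

Our instances have one group of shared variables $x$ and $L$ further blocks. The value of $x$ determines which blocks matter, but in a way that is almost invisible to low-degree polynomials in $x$. As a result, a reformulation must pay for convexifying all of the blocks at once.

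**Definition 2** *Let $m\ge L\ge2$, and let $\gamma$ be a positive function on $(0,1]$. An $(L,k,\gamma)$-selector is a family of polynomials $G_1,\dots,G_L$ in $x\in\{-1,1\}^m$ and $w\in\{-1,1\}^N$ with three properties.*

- **(S1)** *For every $x$, we have $\sum_s\max_w|G_s(x,w)|\le1$.*
- **(S2)** *For every $s$ and $x$, the function $w\mapsto G_s(x,w)$ is even and has average zero.*
- **(S3)** *For every $s$, there is a random pair $(X,W)$, with $X$ being $k$-wise uniform, for which the following holds. If $\delta\in(0,1]$, and $X'$ is obtained from $X^\delta$ by overwriting at most $m/2$ prescribed coordinates with prescribed signs, then $\mathbb E\,G_s(X',W)\ge\gamma(\delta)$.*

The next proposition shows that a selector multiplies the gap of any instance placed behind it.

**Proposition 1** *Take an $(L,k,\gamma)$-selector and an objective $h$ with $|h|\le1$ and $h_{\min}<0$. Suppose that every degree-$D$ reformulation of $h$ has bound at most $-K$, where $K>0$. Using disjoint blocks of variables $(w^s,y^s)$, define*

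$$f=\sum_{s=1}^LG_s(x,w^s)\,h(y^s).\tag{1}$$

*Then $|f|\le1$ and $f_{\min}\le\gamma(1)h_{\min}$. Moreover, if a face $\Phi$ fixes at most $L/2$ variables, then every degree-$D$ reformulation $g$ of $f$ on $\Phi$ satisfies*

$$\min_\Phi g\le1-\frac{\gamma(\delta)KL}{6D^2},\qquad\text{where }\ \delta=\frac{L^{-1/(k+1)}}{D}.\tag{2}$$

*The case in which $h$ is the constant $-1$, with no variables and $K=1$, is allowed.*

**Proof.** Property (S1) gives $|f|\le1$. For the second claim, draw $(x,w^1)$ as the pair in (S3), let $y^1$ minimise $h$, and choose the other blocks uniformly and independently. By (S2) and (S3), the expected value of $f$ is at most $\gamma(1)h_{\min}$.

Now let $\Delta=1-\min_\Phi g$. A convex function attains its maximum on $\Phi$ at a vertex, so $g$ maps $\Phi$ into $[1-\Delta,1]$. Call $s$ *free* if $\Phi$ fixes no variable of $(w^s,y^s)$. At least $L/2$ indices are free. Let $\omega$ be a uniformly random assignment of signs to all of the blocks, consistent with $\Phi$. Write $\omega[s;w,y]$ for the result of replacing block $s$ by $(w,y)$.

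We first find a point of low value in each free block. Fix a free $s$. Take $(X',W)$ from (S3), overwriting the coordinates of $x$ that $\Phi$ fixes. Let $\varepsilon$ be a uniform sign, with $\varepsilon$, $\omega$ and $(X',W)$ independent. The polynomial

$$g_s(y)=\mathbb E\,g\big(X',\omega[s;\varepsilon W,y]\big)$$

has degree at most $D$ and is convex on the box of $y$-variables. By (1) and (S2), at each vertex $y$ it equals $\gamma_sh(y)+c_s$, where

$$\gamma_s=\mathbb E\,G_s(X',W)\ge\gamma(\delta),\qquad c_s=\mathbb E\,g(X',\omega).$$

Hence $(g_s-c_s)/\gamma_s$ is a degree-$D$ reformulation of $h$. There is therefore a point $z^s$ in the box with $g_s(z^s)\le c_s-\gamma(\delta)K$. Note that $z^s$ is not random.

Define

$$U_s(x)=\mathbb E_\omega\big[\,g(x,\omega)-g\big(x,\omega[s;0,z^s]\big)\big].$$

This is a polynomial of degree at most $D$ in the unfixed coordinates of $x$, and $|U_s|\le\Delta$. By convexity, replacing $\varepsilon W$ by $0$ cannot increase the average of $g$ over $\varepsilon$. Therefore

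$$\mathbb E\,U_s(X')\ge c_s-g_s(z^s)\ge\gamma(\delta)K.\tag{3}$$

On the other hand, Lemma 1 gives $\sum_{s\text{ free}}U_s(x)\le D^2\Delta$ for every $x$. So some free $s$ has $\bar U_s\le2D^2\Delta/L$. For this $s$, we apply Lemma 2 to the unfixed coordinates of $x$. Since $(D\delta)^{k+1}=1/L$, we get

$$\mathbb E\,U_s(X')\le\frac{2D^2\Delta}{L}+\frac{4\Delta}{L}\le\frac{6D^2\Delta}{L}.$$

Comparing this with (3) proves (2). □

## 4 Cubic Objectives

We now separate reformulation from SDP relaxation in degree three. The lowest level of the Lasserre hierarchy that applies to a cubic is the second. Its bound is at least $c$ whenever $f-c$ agrees on the cube with a sum of squares of polynomials of degree at most two.

**Theorem 1** *Let $L\ge2$ be a power of two, and let $n=2L^3+L^2$. There is an explicit cubic $f$ in $n$ variables with the following properties.*

1. *We have $|f|\le1$ and $f_{\min}\le-1/3$.*
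2. *On the cube, $1+f$ is a sum of squares of polynomials of degree at most two.*
3. *For every $D$, and every face $\Phi$ that fixes at most $n^{1/3}/3$ variables, every degree-$D$ reformulation of $f$ on $\Phi$ has bound at most*
$$1-\frac{n^{1/12}}{24D^3}.$$

**Proof.** Let $\mathbb F$ be the field with $m=L^2$ elements. For real functions on $\mathbb F$, we use the inner product $\langle p,q\rangle=\frac1m\sum_ap(a)q(a)$ and its norm. The characters $\chi_\alpha(a)=(-1)^{\operatorname{tr}(\alpha a)}$ form an orthonormal basis. Write $\hat u_\alpha=\langle u,\chi_\alpha\rangle$ and

$$(u*v)(c)=\frac1m\sum_au(a)v(a+c)=\sum_\alpha\hat u_\alpha\hat v_\alpha\chi_\alpha(c).$$

Let $s$ range over $L$ distinct elements of $\mathbb F$, and put $\sigma_s(a)=(-1)^{\operatorname{tr}(sa^3)}$. Weil's bound gives

$$|\langle\sigma_s\chi_\alpha,\sigma_{s'}\chi_\beta\rangle|\le2/L\qquad(s\ne s').\tag{4}$$

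The variables are the sign vectors $x$, $u^s$ and $v^s$, each indexed by $\mathbb F$. There are $m+2Lm=n$ variables in all. Define

$$H_s=\sigma_s\cdot(u^s*v^s),\qquad H=\frac1{\sqrt{3L}}\sum_sH_s,\qquad f=-\langle x,H\rangle .$$

*The sum of squares.* All identities in this paragraph hold on the cube, where Parseval's identity gives $\sum_\alpha\hat u_\alpha^2=1$ for each sign vector $u$. First,

$$1-\|H_s\|^2=\sum_{\alpha\ne\beta}(\hat u^s_\alpha\hat v^s_\beta)^2 .$$

Next, fix $s\ne s'$. Put $A_{\alpha\beta}=\hat u^s_\alpha\hat u^{s'}_\beta$ and $B_{\alpha\beta}=\hat v^s_\alpha\hat v^{s'}_\beta$, and let $c_{\alpha\beta}$ be the inner product in (4). Then

$$\frac2L-\langle H_s,H_{s'}\rangle=\sum_{\alpha,\beta}\left(\frac{A_{\alpha\beta}^2+B_{\alpha\beta}^2}{L}-c_{\alpha\beta}A_{\alpha\beta}B_{\alpha\beta}\right).$$

By (4), each summand is a positive semidefinite form in $A_{\alpha\beta}$ and $B_{\alpha\beta}$. Finally,

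$$3L\,(1-\|H\|^2)=2+\sum_s\big(1-\|H_s\|^2\big)+\sum_{s\ne s'}\Big(\frac2L-\langle H_s,H_{s'}\rangle\Big)$$

and

$$1\pm f=\tfrac12\|x\mp H\|^2+\tfrac12\big(1-\|H\|^2\big).$$

This proves the second claim, and also that $|f|\le1$.

*The optimum.* Take $v^s\equiv1$ and $u^s\equiv\varepsilon_s$, with independent uniform signs $\varepsilon_s$. Let $x(a)$ be the sign of $S(a)=\sum_s\varepsilon_s\sigma_s(a)$. Since $\mathbb ES(a)^2=L$ and $\mathbb ES(a)^4\le3L^2$, Hölder's inequality gives $\mathbb E|S(a)|\ge\sqrt{L/3}$. Hence $\mathbb Ef\le-1/3$.

*The reformulations.* With $w=(u,v)$, put

$$G_s(x,w)=(3L)^{-1/2}\langle x,\sigma_s\cdot(u*v)\rangle .$$

Then $f$ has the form (1) with $h=-1$. Negating $u$ negates $G_s$, so (S1) follows from $|f|\le1$. Property (S2) holds because $G_s$ is bilinear in $(u,v)$.

For (S3), choose $\alpha\in\mathbb F$ and a sign $\varepsilon$ uniformly and independently. Set $W=(\varepsilon\chi_\alpha,\chi_\alpha)$ and $X=\varepsilon\sigma_s\chi_\alpha$. Products of one or three coordinates of $X$ have mean zero because of $\varepsilon$. Products of two distinct coordinates have mean zero because of $\alpha$. So $X$ is 3-wise uniform.

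We have $G_s(X',W)=(3L)^{-1/2}\langle X',X\rangle$. The product $X'(a)X(a)$ has mean zero at overwritten coordinates and mean $\delta$ at the others. Thus we have an $(L,3,\gamma)$-selector with $\gamma(\delta)=\delta/(2\sqrt{3L})$.

Proposition 1, with $K=1$ and $\delta=L^{-1/4}/D$, now gives a bound of at most $1-L^{1/4}/(12\sqrt3\,D^3)$. Since $n\le3L^3$, we have $L/2\ge n^{1/3}/3$ and $L^{1/4}/(12\sqrt3)\ge n^{1/12}/24$. The third claim follows. □

In particular, a reformulation of this cubic needs degree $\Omega(n^{1/36})$ to come within a constant factor of the SDP bound. There is also a consequence for enumeration.

**Corollary 1** *Suppose that $n^{1/12}>48D^3$. Consider a branch-and-bound algorithm for the cubic of Theorem 1 that branches on single variables and bounds each node by the continuous relaxation of a degree-$D$ reformulation. Its tree has at least $2^{n^{1/3}/3}$ leaves, even if a new reformulation is chosen at each node.*

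**Proof.** A node of depth at most $n^{1/3}/3$ has a bound below $-1\le f_{\min}$, so it cannot be pruned. □

**Remark:** If we add a variable for each product of two variables, the second claim of Theorem 1 yields a convex *quadratic* objective with bound at least $-1$. A small number of such variables is not enough, however. Suppose that at most $n^{1/3}/6$ are added, together with the usual linearisation constraints. Fixing every original variable that occurs in one of them leaves a face to which the third claim applies.

## 5 Higher Degrees

Two features keep the exponent in Theorem 1 small: the selector has to be scaled by $L^{-1/2}$, and it has only $k=3$. In Subsection 5.1, we remove both losses by moving to degree ten. In Subsection 5.2, we apply Proposition 1 repeatedly.

### 5.1 A selector of degree ten

**Proposition 2** *Let $L\ge4$ and $k=\lceil\log_2L\rceil$. There is an $(L,k,\gamma)$-selector of degree at most ten with*

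$$N=32k^2L,\qquad m=LN,\qquad\gamma(\delta)=\delta^2/64 .$$

**Proof.** Split the $N$ variables of $w$ into four groups of size $q=8k^2L$. Form $m$ monomials $C_1(w),\dots,C_m(w)$ independently, each by choosing one variable uniformly from each group.

Consider $j\le k$ of these monomials. Their product is constant on the cube only if, in each group, the $j$ choices can be matched into equal pairs. This is impossible for odd $j$. For even $j$ there are at most $k^{j/2}$ matchings, so the probability is at most $\big((k/q)^{j/2}\big)^4$. The expected number of such sets of monomials is therefore at most

$$\sum_{j\ge2}\big(mk^2/q^2\big)^j=\sum_{j\ge2}2^{-j}<1 .$$

We can thus fix the monomials so that $C(W)=(C_1(W),\dots,C_m(W))$ is $k$-wise uniform when $W$ is uniform.

Next, choose $\sigma_1,\dots,\sigma_L\in\{-1,1\}^m$ uniformly and independently, and put

$$\rho_s(x,w)=\frac1m\sum_{i=1}^mx_i\,\sigma_{si}\,C_i(w).$$

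For fixed $x,w^1,\dots,w^L$, the quantities $S_s=\sqrt m\,\rho_s(x,w^s)$ are independent normalised sums of uniform signs. If $Z$ is an independent standard Gaussian, then

$$\mathbb Ee^{S_s^2/4}=\mathbb Ee^{S_sZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$

So $\sum_s\rho_s(x,w^s)^2>7$ with probability at most $2^{L/2}e^{-7m/4}$. There are $2^{2m}$ choices of $(x,w^1,\dots,w^L)$, and $2^{5m/2}e^{-7m/4}<1$. We can therefore fix the $\sigma_s$ so that $\sum_s\max_w\rho_s(x,w)^2\le7$ for all $x$.

Define $G_s=(\rho_s^2-1/m)/8$, which has degree at most ten. Property (S1) holds because $L\le m$. Property (S2) holds because $\rho_s$ is even in $w$, and $\rho_s^2$ has average $1/m$ by pairwise uniformity.

For (S3), let $W$ be uniform and $X_i=\sigma_{si}C_i(W)$. Let $J$ be the set of coordinates that are not overwritten. Then $m\rho_s(X',W)$ is the sum of two independent parts. One consists of $|J|$ independent signs of mean $\delta$, and the other of $m-|J|$ uncorrelated signs of mean zero. Its second moment is therefore $m+|J|(|J|-1)\delta^2$. Since $|J|\ge m/2\ge2$, we obtain

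$$\mathbb E\,G_s(X',W)=\frac{|J|(|J|-1)\,\delta^2}{8m^2}\ge\frac{\delta^2}{64}.\qquad\square$$

### 5.2 Nesting selectors

Ignore logarithms and powers of $D$ for a moment. If $h$ has about $L$ variables, then (1) has about $L^2$ variables, and its gap is $L$ times that of $h$. So ten more degrees allow us to square the number of variables, while keeping its ratio to the gap unchanged. The next theorem makes this precise.

**Theorem 2** *For each integer $t\ge1$, there is a constant $c>0$ with the following property. For all large $n$, there is an objective $f$ of degree at most $10t$ in $n$ variables, with $|f|\le1$, such that for every $D$, and every face $\Phi$ that fixes at most $c\sqrt n/\log n$ variables, every degree-$D$ reformulation of $f$ on $\Phi$ has bound at most*

$$1-\frac{c}{D^{4t}}\left(\frac{n}{\log^2n}\right)^{1-2^{-t}} .$$

**Proof.** Put

$$L=\left\lfloor\left(\frac{n}{64\,t\log_2^2n}\right)^{2^{-t}}\right\rfloor,\qquad L_j=L^{2^{j-1}},\qquad k_j=\lceil\log_2L_j\rceil .$$

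For large $n$, we have $L\ge4$. Let $h_0=-1$. For $j=1,\dots,t$, obtain $h_j$ from $h_{j-1}$ by (1), using the selector of Proposition 2 with $L_j$ blocks. Then $h_j$ has degree at most $10j$. By Proposition 1, we have $|h_j|\le1$, and the minimum of $h_j$ is at most $-64^{-j}$.

The number $n_j$ of variables of $h_j$ satisfies $n_0=0$ and

$$n_j=64k_j^2L_j^2+L_jn_{j-1}.$$

Since $L_j=L_{j-1}^2$ for $j\ge2$, induction gives $n_j\le64\,j\,k_j^2L_j^2$. In particular, $n_t\le n$.

We claim that every degree-$D$ reformulation of $h_j$ has bound at most

$$-K_j,\qquad K_j=c_j\,L_1\cdots L_j/D^{4j},$$

where $c_j>0$ depends only on $j$. This holds for $j=0$ with $c_0=1$. At step $j$, the value of $\delta$ in (2) is at least $1/(2D)$, so $\gamma(\delta)\ge1/(256D^2)$. Proposition 1 gives

$$1-\min_\Phi g\ge\frac{K_{j-1}L_j}{1536\,D^4}\tag{5}$$

for every reformulation $g$ of $h_j$ on a face that fixes at most $L_j/2$ variables. When $\Phi$ is the whole box, we also have $-\min g\ge64^{-j}$, and hence $1-\min g\le(1+64^j)(-\min g)$. The claim follows, with $c_j=c_{j-1}/\big(1536(1+64^j)\big)$.

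Finally, let $f$ be $h_t$, padded with unused variables. These can be fixed arbitrarily in any reformulation. We have

$$L_1\cdots L_t=L^{2^t-1}=\Theta\Big((n/\log^2n)^{1-2^{-t}}\Big),\qquad L_t=\Theta\big(\sqrt n/\log n\big).$$

The theorem now follows from (5) with $j=t$. □

For $D=n^{o(1)}$, the argument of Corollary 1 shows that these instances need trees with $2^{\Omega(\sqrt n/\log n)}$ leaves.

## 6 A Reformulation with Sublinear Gap

The exponent in Theorem 2 approaches one exponentially fast in the degree, but never reaches it. We now show that this is the true behaviour. Throughout the section, $f$ is multilinear of degree at most $d$, and is scaled so that $|f|\le1$. The letter $C$ denotes constants that depend only on $d$, and $\|\cdot\|$ is the ordinary Euclidean norm.

### 6.1 Diagonal perturbation

The usual approach is to add terms $\lambda_i(x_i^2-1)$ with constant multipliers. Lemma 3 below shows that $\lambda_i=C$ suffices, which gives a gap of $O(n)$. The following example shows that no choice of constant multipliers does better for all quartics.

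**Example 1:** In the notation of Section 4, let $x$, $y$ and $z$ be sign vectors indexed by $\mathbb F$, so that $n=3m$. Let $f$ be the multilinear representation of $\sum_\alpha y_\alpha z_\alpha\hat x_\alpha^2$. By Parseval's identity, $|f|\le1$. Convexity along the coordinate axes forces all multipliers to be non-negative. When $x=\chi_\alpha$, the objective reduces to $y_\alpha z_\alpha$, so the multipliers of these two variables must sum to at least one. This holds for every $\alpha$. The perturbed objective is therefore at most $-n/3$ at the origin. □

To improve on this, we let the multipliers depend on the point. For $T\subseteq\{1,\dots,n\}$, let $f_T$ be the derivative of $f$ taken once in each variable of $T$. Define

$$P_j(x)=\sum_{|T|=j}f_T(x)^2\sum_{i\in T}(x_i^2-1)\qquad(j=1,\dots,d).$$

Each $P_j$ vanishes on the cube, and adds curvature in the variables that occur in large derivatives of order $j$. It also creates some non-convexity of its own, which we will absorb using $P_{j+1}$ and $P_{j+2}$.

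### 6.2 Estimates for derivatives

Let $F_j=(f_T)_{|T|=j}$, viewed as a vector-valued polynomial. Thus $F_0=f$, and $F_j=0$ for $j>d$. We write $\partial_v$ for the derivative in direction $v$.

**Lemma 3** *At every point of the box, and for every $v\in\mathbb R^n$ and $j\ge0$,*

$$\|F_j\|\le C,\qquad\|\partial_vF_j\|\le C\|v\|_\infty,\qquad\|\partial_v^2F_j\|\le C\|v\|_\infty^2 .$$

**Proof.** A univariate polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ has all of its coefficients bounded by $C$. Applying this along lines through the origin gives $|f|\le C$ on $[-3,3]^n$.

Let $z\in[-2,2]^n$. By multilinearity, $f(z+y)=\sum_Tf_T(z)\prod_{i\in T}y_i$. Averaging the square over sign vectors $y$ gives $\sum_Tf_T(z)^2\le C$.

Consequently, if $x$ is in the box and $\|v\|_\infty\le1$, then $\|F_j(x+\tau v)\|\le C$ for $|\tau|\le1$. Take the inner product of this vector with an arbitrary unit vector, and use the bound on coefficients again. This gives all three estimates. □

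Now fix a point $x$ in the box and a direction $v$ with $\|v\|=1$. Put

$$Q_j=\sum_{|T|=j}f_T(x)^2\sum_{i\in T}v_i^2 .$$

Note that $Q_0=0$, and $Q_j=0$ for $j>d$.

**Lemma 4** *For $0\le j\le d$,*

$$\|\partial_vF_j\|^2\le C\,Q_{j+1}^{1/2},\qquad\|\partial_v^2F_j\|\le C\,Q_{j+2}^{1/3}.$$

**Proof.** Let $\theta>0$. Write $v=b+r$, where $b$ contains the coordinates of $v$ that exceed $\theta$ in absolute value. Then $\|r\|_\infty\le\theta$, and $b$ has at most $\theta^{-2}$ non-zero entries. By the Cauchy–Schwarz inequality,

$$\|\partial_bF_j\|^2=\sum_{|T|=j}\Big(\sum_{i\notin T}b_if_{T\cup\{i\}}\Big)^2\le\theta^{-2}Q_{j+1}.\tag{6}$$

Together with Lemma 3, this gives $\|\partial_vF_j\|\le C\theta+Q_{j+1}^{1/2}/\theta$. Taking the infimum over $\theta$ proves the first estimate.

For the second, we use the identity $\partial_v^2=\partial_r^2+\partial_{v+r}\partial_b$. Since $\|v+r\|\le2$, the Cauchy–Schwarz inequality and (6) give

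$$\|\partial_{v+r}\partial_bF_j\|^2\le4\sum_{|T|=j}\sum_{i\notin T}\big(\partial_bf_{T\cup\{i\}}\big)^2=4(j+1)\|\partial_bF_{j+1}\|^2\le C\theta^{-2}Q_{j+2}.$$

Hence $\|\partial_v^2F_j\|\le C\big(\theta^2+Q_{j+2}^{1/2}/\theta\big)$, and we again take the infimum over $\theta$. □

### 6.3 Reformulation

**Theorem 3** *For each $d$, there is a constant $M$ with the following property. If $f$ is a multilinear polynomial of degree at most $d$ in $n$ variables, with $|f|\le1$ on the cube, then*

$$g=f+n^{-2^{-d}}\left(\sum_{j=1}^dn^{2^{j-d}}P_j+M\sum_{i=1}^n(x_i^2-1)\right)\tag{7}$$

*is a degree-$2d$ reformulation of $f$. Moreover, $g\ge f-Cn^{1-2^{-d}}$ throughout the box.*

**Proof.** Clearly $g=f$ on the cube, and $P_j$ has degree at most $2(d-j)+2\le2d$. On the box, Lemma 3 gives $P_j\ge-j\|F_j\|^2\ge-C$. Since $n^{2^{j-d}}\le n$, the lower estimate for $g$ follows. It remains to prove convexity.

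Fix $x$ in the box and $v$ with $\|v\|=1$, and denote $\partial_v$ by a prime. For $|T|=j$, the function $q_T=\sum_{i\in T}(x_i^2-1)$ satisfies

$$|q_T|\le j,\qquad(q_T')^2\le4j\sum_{i\in T}v_i^2,\qquad q_T''=2\sum_{i\in T}v_i^2 .$$

Therefore

$$\begin{aligned}
P_j''&=2Q_j+4\sum_{|T|=j}f_Tf_T'q_T'+2\sum_{|T|=j}\big((f_T')^2+f_Tf_T''\big)q_T\\
&\ge2Q_j-8\sqrt{jQ_j}\,\|F_j'\|-2j\|F_j'\|^2-2j\|F_j\|\,\|F_j''\|\\
&\ge Q_j-18j\|F_j'\|^2-2j\|F_j\|\,\|F_j''\|.
\end{aligned}$$

Put $P_0=f$. By Lemmas 3 and 4, there is a constant $\kappa\ge1$, depending only on $d$, such that

$$P_j''\ge Q_j-\kappa Q_{j+1}^{1/2}-\kappa Q_{j+2}^{1/3}\qquad(j=0,\dots,d).\tag{8}$$

(The case $j=0$ is the second estimate of Lemma 4.)

Let $a_j=n^{2^{j-d}}$ for all $j\ge0$. Then $a_j^2=a_{j+1}$ and $a_j^3\le a_{j+2}$. Young's inequality gives

$$\kappa a_jQ_{j+1}^{1/2}\le\tfrac12a_{j+1}Q_{j+1}+\kappa^2,\qquad\kappa a_jQ_{j+2}^{1/3}\le\tfrac13a_{j+2}Q_{j+2}+\kappa^2 .$$

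Multiply (8) by $a_j$ and sum over $j$. For $j\le d$, the term $a_jQ_j$ is left with a coefficient of at least $1-\frac12-\frac13>0$, while $Q_{d+1}=Q_{d+2}=0$. Hence

$$\sum_{j=0}^da_jP_j''\ge-2(d+1)\kappa^2 .$$

Since $a_0g''=\sum_{j=0}^da_jP_j''+2M$, the choice $M=(d+1)\kappa^2$ makes $g$ convex on the box. □

For fixed $d$, formula (7) has polynomially many terms and involves no optimisation. Any valid upper bound on $|f|$ can be used for the initial scaling, and the guarantee is then relative to that bound.

Combining Theorems 2 and 3, we obtain the following.

**Corollary 2** *Fix $d\ge10$, and suppose that $2d\le D\le n^{o(1)}$. Then*

$$n^{1-2^{-\lfloor d/10\rfloor}-o(1)}\ \le\ \Gamma(n,d,D)\ \le\ Cn^{1-2^{-d}}.$$

**Proof.** For the lower bound, apply Theorem 2 to the whole box with $t=\lfloor d/10\rfloor$, noting that $f_{\min}\ge-1$ and $f_{\max}-f_{\min}\le2$. For the upper bound, shift and scale the objective so that its range is $[-1,1]$, and apply Theorem 3. □

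## 7 Conclusion

For unconstrained 0-1 quadratic programs, convex reformulation in the original variables is as strong as the basic SDP relaxation. We have shown that the analogous statement fails by a polynomial factor for cubics, even when the reformulation may have degree $n^{o(1)}$. For objectives of degree $d$, and reformulations of degree between $2d$ and $n^{o(1)}$, the worst-case relative gap is $n^{1-2^{-\Theta(d)}}$.

The lower bounds concern a single polynomial objective, and some restriction of this kind is necessary. If pointwise maxima or additional cuts are allowed, then any known lower bound can be imposed at the root directly.

We have not found the exact exponent for any $d\ge3$, nor closed the gap between $2^{-d/10}$ and $2^{-d}$. It would also be useful to know how many product variables are needed to bring the gap down to a constant. For cubics, the remark in Section 4 shows that at least a constant multiple of $n^{1/3}$ pairwise products can be required when the degree of the reformulation is bounded.
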